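# Variance-Stabilizing Transformations of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in every dimension, all continuously differentiable functions of a Gaussian sample correlation matrix whose asymptotic variance is constant. They are built by successive conditioning from one family of statistics, the log-determinants of the matrix after it is rescaled to have unit row sums. With two variables, this statistic is Fisher's $z$. It follows that a parametrization of $n\times n$ correlation matrices that is unrestricted, invariant to the ordering of the variables, and variance stabilizing exists if and only if $n\le3$. For $n=3$ we construct it and prove that it is unique. We also show that at most $\lfloor n/2\rfloor$ functions can have a constant non-singular asymptotic covariance matrix, and that every variance-stabilizing function has confidence intervals that are valid in finite samples.

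*Keywords:* Correlation Matrix, Fisher Transformation, Variance Stabilization, Matrix Scaling.

*JEL Classification:* C10; C12; C58

## 1 Introduction

We characterize the functions of a correlation matrix that share the defining property of the Fisher (1921) transformation: their asymptotic variance does not depend on the true correlations. No functional form and no symmetry is assumed. For each $n$, these functions make up finitely many linear spaces, which we describe explicitly. Besides Fisher transformed partial correlations, they include statistics that involve any number of variables symmetrically.

The classification settles how far the Fisher transformation can be extended to matrices. With two variables it maps onto the real line, treats the variables symmetrically, and stabilizes the variance. We show that exactly one parametrization retains all three properties when $n=3$, and that none does when $n\ge4$.

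Archakov and Hansen (2021) proved that the off-diagonal elements of $\log C$, denoted $\gamma(C)$, form an unrestricted and order-invariant parametrization. They observed that $\gamma$ does not stabilize variances when $n>2$. Other unrestricted and order-invariant parametrizations have since been proposed by Thanwerdas (2024), Zwiernik (2025), and Hansen and Tong (2026). Archakov and Hansen (2026a) document that $\gamma$ is approximately stabilizing, and note that a generalization with the statistical properties of Fisher's transformation has not been found. Archakov and Hansen (2026b) show that $\gamma$ is the only member of the Box–Cox family whose asymptotic covariance is constant to first order at $C=I$. These results concern particular transformations or families, whereas ours cover all continuously differentiable maps.

Holland (1973) showed that transformations with a constant asymptotic covariance *matrix* need not exist. The obstruction is the curvature of the information metric, which for correlation matrices is studied in David and Gu (2019) and Thanwerdas and Pennec (2022). Curvature is no local obstruction to constant *variances*, so our problem needs a global argument. In related work, Tamano (2026) studies polynomial functions of a covariance matrix that have exact ratio pivots.

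The paper is organized as follows. Section 2 motivates the problem. Section 3 presents the main results, Section 4 gives further consequences, and Section 5 concludes. All proofs are in the Appendix.

## 2 Motivation

Let $\mathcal C_n$ be the set of non-singular $n\times n$ correlation matrices, let $d=n(n-1)/2$, and let $z(\rho)=\frac12\log\frac{1+\rho}{1-\rho}$. Consider a continuously differentiable map $\Phi:\mathcal C_n\to\mathbb R^d$ with one element, $\Phi_{ij}=\Phi_{ji}$, for each pair of variables. We would like it to have three properties.

1. **Unrestricted.** $\Phi$ is a bijection from $\mathcal C_n$ onto $\mathbb R^d$.
2. **Order invariant.** For every permutation $\pi$, $\Phi_{ij}(C^\pi)=\Phi_{\pi(i)\pi(j)}(C)$, where $C^\pi_{ij}=C_{\pi(i)\pi(j)}$.
3. **Variance stabilizing.** Under Gaussian sampling, the asymptotic variance of each $\Phi_{ij}(\hat C)$ does not depend on $C$.

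Any two of these can be achieved. The map $\gamma$ has the first two. The element-wise Fisher transformation has the last two. The Fisher transformed partial correlations of a vine have the first and the third, see Fisher (1924) and Bedford and Cooke (2002).

To decide whether all three can hold, we must know which scalar functions have constant variance. Locally there are many, because the signed distance to any smooth hypersurface, measured in the information metric, is one. Such functions typically develop kinks elsewhere in $\mathcal C_n$. A familiar example of a kink is the Fisher transformed multiple correlation, which has unit asymptotic variance except at zero, where it is not differentiable. We ask which functions are stabilizing on all of $\mathcal C_n$.

## 3 Theoretical Framework and Main Results

Let $\mathcal P_n$ be the set of positive definite $n\times n$ matrices and let $\iota$ be a vector of ones. For disjoint index sets we write $\Sigma_{S|J}=\Sigma_{SS}-\Sigma_{SJ}\Sigma_{JJ}^{-1}\Sigma_{JS}$, and $\rho_{ij\cdot J}$ denotes a partial correlation.

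We extend a function $f$ on $\mathcal C_n$ to $\mathcal P_n$ by scale invariance, so that $f(D\Sigma D)=f(\Sigma)$ for positive diagonal $D$. Let $\nabla f$ be the symmetric matrix with $\mathrm df=\operatorname{tr}(\nabla f\,\mathrm d\Sigma)$, and set $K(\Sigma)=\Sigma\nabla f(\Sigma)$. If $\hat C$ is computed from $T$ independent Gaussian vectors, the delta method gives
$$\sqrt T\,\{f(\hat C)-f(C)\}\overset{d}{\to}N\big(0,\;2\operatorname{tr}K(C)^2\big).\tag{1}$$

**Definition 1.** A function $f:\mathcal C_n\to\mathbb R$ is *variance stabilizing* if it is continuously differentiable and $\operatorname{tr}K(C)^2$ is constant on $\mathcal C_n$.

Under elliptical sampling with finite fourth moments, the variance in (1) is multiplied by a constant (Browne and Shapiro, 1986), so the same functions are stabilizing.

### 3.1 A Family of Variance-Stabilizing Functions

Let $\Sigma\in\mathcal P_m$ with $m\geq2$, and let $s\in\{-1,1\}^m$. There is a unique vector $v$ with signs $s$ such that
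$$v_i[\Sigma v]_i=1,\qquad i=1,\dots,m.$$
Equivalently, $V\Sigma V$ has unit row sums, where $V=\operatorname{diag}(v)$. This is the scaling of Marshall and Olkin (1968). For $s=\iota$ it also gives the equal-risk portfolio of Maillard, Roncalli, and Teïletche (2010) and the index of Sei (2016).

**Definition 2.** With $a_m=\sqrt{2m(m-1)}$, let $Z_s(\Sigma)=-a_m^{-1}\log\det(V\Sigma V)$.

**Proposition 1.** *The function $Z_s$ is real analytic and scale invariant, and $Z_s(\Sigma^{-1})=-Z_s(\Sigma)$. It satisfies*
$$a_mZ_s(\Sigma)=\min_{x:\,s_ix_i>0}\Big\{x'\Sigma x-\sum_i\log x_i^2\Big\}-m-\log\det\Sigma,\tag{2}$$
$$K_s(\Sigma):=\Sigma\nabla Z_s(\Sigma)=a_m^{-1}(wv'-I),\qquad w=\Sigma v=(1/v_1,\dots,1/v_m)'.\tag{3}$$
*It is variance stabilizing, with asymptotic variance one.*

For $m=2$ we have $Z_s=s_1s_2\,z(\rho)$. For an $n\times n$ equicorrelation matrix,
$$Z_\iota=\frac{\sqrt d}{n}\log\frac{1+(n-1)\rho}{1-\rho},$$
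which equals $\iota'\gamma/\sqrt d$ and is a multiple of Fisher's transformation of the intraclass correlation. For a general $C$, $Z_\iota$ is the normalized sum of the off-diagonal elements of $\log(VCV)$, the log-scaled matrix of Thanwerdas (2024). To our knowledge, its constant variance has not been noticed.

### 3.2 Main Theoretical Results

**Theorem 1.** *A function $f:\mathcal C_n\to\mathbb R$ is variance stabilizing if and only if there are an ordered partition $S_1,\dots,S_r$ of $\{1,\dots,n\}$, sign vectors $s_k\in\{-1,1\}^{S_k}$, and constants $c_k$, such that*
$$f(C)=c_0+\sum_{k:\,|S_k|\ge2}c_k\,Z_{s_k}\big(C_{S_k|S_1\cup\dots\cup S_{k-1}}\big).\tag{4}$$
*The asymptotic variance is then $\sum_{k:|S_k|\ge2}c_k^2$.*

In particular, every variance-stabilizing function is real analytic. The theorem follows by induction from the next result, which identifies the first block.

**Lemma 1.** *If $f$ is variance stabilizing, there is a non-empty set $S$ such that $K(\Sigma)_{S,S^c}=0$ for all $\Sigma$. Moreover, either $|S|=1$, or there are a constant $c$ and a sign vector $\sigma$ such that $K(\Sigma)_{SS}=cK_\sigma(\Sigma_{SS})$ for all $\Sigma$.*

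We outline the proof. Constant variance forces the gradient curves of $f$ to be geodesics, and this implies that all the matrices $K(\Sigma)$ have the same eigenvalues. By letting $\Sigma$ approach singularity, we show that every vector without zero elements is an eigenvector of some $K(\Sigma)$. The eigenvalue depends only on the signs of the vector, so it labels the $2^n$ orthants. The label can change at most twice as a line rotates in a plane. This leaves only two kinds of labelings, and each of them reveals the set $S$.

The first step is a standard comparison with Busemann functions, see Bridson and Haefliger (1999, Chapter II.10). The form of (4) is analogous to the classification of weight modules by Fernando (1990) and Mathieu (2000), but we use no results from that theory.

### 3.3 Invariance to Reordering of Variables

Let $s^{ij}$ be the sign vector with $+1$ in positions $i$ and $j$, and $-1$ elsewhere.

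**Theorem 2.** *Let $n\geq 2$. An unrestricted, order-invariant, and variance-stabilizing parametrization of $\mathcal C_n$ exists if and only if $n\le3$. For $n=2$ it is the Fisher transformation, and for $n=3$ it is*
$$\Phi_{ij}(C)=Z_{s^{ij}}(C),\tag{5}$$
*which is a real analytic diffeomorphism from $\mathcal C_3$ onto $\mathbb R^3$. In both cases it is unique up to a common affine transformation of its elements.*

So no better choice of transformation can remove the variation in the variances of $\hat\gamma$ when $n\ge4$. For $n=3$ it can be removed, but at some cost in interpretability. Near $C=I$, (5) gives $\Phi_{12}\approx(C_{12}-C_{13}-C_{23})/\sqrt3$, and its elements are correlated.

## 4 Auxiliary Results and Properties

### 4.1 A Characterization of Partial Correlations

**Corollary 1.** *If $f$ is variance stabilizing and $f(C)=C_{ij}+o(\|C-I\|)$ as $C\to I$, then $f=z(\rho_{ij\cdot J})$ for some set $J$.*

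### 4.2 Constant Covariance Matrices

The next result gives the exact extent to which Holland's problem can be solved for correlations.

**Corollary 2.** *A continuously differentiable map from $\mathcal C_n$ to $\mathbb R^q$ with a constant and non-singular asymptotic covariance matrix exists if and only if $q\le\lfloor n/2\rfloor$.*

### 4.3 Finite-Sample Distribution

Definition 1 is asymptotic, but it implies exact bounds. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K(I)$. A block of size $m\geq2$ in (4) contributes $(m-1)c_k/a_m$ once and $-c_k/a_m$ with multiplicity $m-1$. A singleton contributes zero.

**Proposition 2.** *Let $f$ be variance stabilizing with unit variance. Let $\hat C$ be the correlation matrix of $\sum_{t=1}^TX_tX_t'$, where $X_t\sim\mathrm{iid}\,N_n(0,C)$ and $T\ge n$. Then $B^-\le f(\hat C)-f(C)\le B^+$, where*
$$B^-\sim\sum_{i=1}^n\lambda_i\log\chi^2_{T-n+i},\qquad B^+\sim\sum_{i=1}^n\lambda_i\log\chi^2_{T-i+1},$$
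*and the terms within each sum are independent. Consequently, the distribution function of $\sqrt T\{f(\hat C)-f(C)\}$ converges to the standard normal one uniformly over $C\in\mathcal C_n$.*

The distributions of $B^\pm$ do not involve $C$. Their quantiles therefore give confidence intervals for $f(C)$ with at least nominal coverage, however close $C$ is to being singular.

### 4.4 Approximate Stabilization

**Proposition 3.** *Let $f_\nu$ be continuously differentiable functions with $f_\nu(I)=0$, whose asymptotic variances converge to one uniformly on compact subsets of $\mathcal C_n$. Then a subsequence converges, uniformly on compact sets, to a function of the form (4).*

## 5 Concluding Remarks

We have shown that every variance-stabilizing function of a correlation matrix is assembled from the statistics $Z_s$ by conditioning. This yields a parametrization of $3\times3$ correlation matrices with all three properties in Section 2, and it shows that one of the properties must be given up from $n=4$ onwards.

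Proposition 3 shows that the classification is stable. It does not give a quantitative version of Theorem 2, because surjectivity can be lost in the limit. We leave open how close to constant the variances of an unrestricted and order-invariant parametrization can be when $n\ge4$.

## References

Archakov, I. and P. R. Hansen (2021), "A new parametrization of correlation matrices," *Econometrica* 89, 1699–1715.

Archakov, I. and P. R. Hansen (2026a), "The generalized Fisher transformation: Finite-sample properties and inference," arXiv:2606.13864.

Archakov, I. and P. R. Hansen (2026b), "Box-Cox transformations of correlation matrices," arXiv:2611.09790.

Bedford, T. and R. M. Cooke (2002), "Vines: A new graphical model for dependent random variables," *Annals of Statistics* 30, 1031–1068.

Bhatia, R. (2007), *Positive Definite Matrices*, Princeton University Press.

Bridson, M. R. and A. Haefliger (1999), *Metric Spaces of Non-Positive Curvature*, Springer.

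Browne, M. W. and A. Shapiro (1986), "The asymptotic covariance matrix of sample correlation coefficients under general conditions," *Linear Algebra and its Applications* 82, 169–176.

David, P. and W. Gu (2019), "A Riemannian structure for correlation matrices," *Operators and Matrices* 13, 607–627.

Fernando, S. L. (1990), "Lie algebra modules with finite-dimensional weight spaces, I," *Transactions of the AMS* 322, 757–781.

Fisher, R. A. (1921), "On the 'probable error' of a coefficient of correlation deduced from a small sample," *Metron* 1, 3–32.

Fisher, R. A. (1924), "The distribution of the partial correlation coefficient," *Metron* 3, 329–332.

Hansen, P. R. and C. Tong (2026), "A balanced parametrization of correlation matrices," arXiv:2610.14511.

Holland, P. W. (1973), "Covariance stabilizing transformations," *Annals of Statistics* 1, 84–92.

Maillard, S., T. Roncalli, and J. Teïletche (2010), "The properties of equally weighted risk contribution portfolios," *Journal of Portfolio Management* 36(4), 60–70.

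Marshall, A. W. and I. Olkin (1968), "Scaling of matrices to achieve specified row and column sums," *Numerische Mathematik* 12, 83–90.

Mathieu, O. (2000), "Classification of irreducible weight modules," *Annales de l'Institut Fourier* 50, 537–592.

Sei, T. (2016), "An objective general index for multivariate ordered data," *Journal of Multivariate Analysis* 147, 247–264.

Tamano, S. (2026), "Exact ratio pivots for polynomial functions of a Gaussian covariance matrix," arXiv:2608.20223.

Thanwerdas, Y. (2024), "Permutation-invariant log-Euclidean geometries on full-rank correlation matrices," *SIAM Journal on Matrix Analysis and Applications* 45, 930–953.

Thanwerdas, Y. and X. Pennec (2022), "Theoretically and computationally convenient geometries on full-rank correlation matrices," *SIAM Journal on Matrix Analysis and Applications* 43, 1851–1872.

Zwiernik, P. (2025), "Entropic covariance models," *Annals of Statistics* 53; arXiv:2306.03590.

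## Appendix of Proofs

**Proof of Proposition 1.** The objective in (2) is strictly convex on the orthant, and it diverges at the boundary and at infinity. Its first-order condition is $x_i[\Sigma x]_i=1$ for all $i$. So $v$ exists and is unique, and it is analytic in $\Sigma$ by the implicit function theorem. Since $v'\Sigma v=m$, we obtain (2).

The vector for $D\Sigma D$ is $D^{-1}v$, and the vector for $\Sigma^{-1}$ is $w$. This gives the two invariance properties. The envelope theorem gives $a_m\nabla Z_s=vv'-\Sigma^{-1}$, which is (3). Finally, $v'w=m$ implies $2\operatorname{tr}K_s^2=2(m^2-m)/a_m^2=1$. $\square$

### Preliminaries for Lemma 1

For any differentiable $f$, along a curve with $\dot\Sigma=X\Sigma+\Sigma X'$,
$$\tfrac{\mathrm d}{\mathrm dt}f(\Sigma)=2\operatorname{tr}\{XK(\Sigma)\}.\tag{A.1}$$
If $f$ is invariant under $\Sigma\mapsto H\Sigma H'$, then $K(H\Sigma H')=HK(\Sigma)H^{-1}$.

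Lemma 1 is trivial for constant $f$, so let $f$ be variance stabilizing with $\operatorname{tr}K^2=\omega^2>0$. Let $\mathcal K=\{K(\Sigma):\Sigma\in\mathcal P_n\}$. By scale invariance, every $K\in\mathcal K$ has zero diagonal, and $D\mathcal KD^{-1}=\mathcal K$ for positive diagonal $D$. Because $K(\Sigma)\Sigma$ is symmetric, we can write
$$\Sigma=GG',\qquad K(\Sigma)=G\Lambda G^{-1},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad\lambda_1\ge\dots\ge\lambda_n.\tag{A.2}$$

Let $L_{>\theta}(K)$ be the sum of the eigenspaces with eigenvalues above $\theta$, and let $\Pi_{>\theta}(K)$ be the corresponding spectral projection. The symbols $L_{\le\theta}$, $\Pi_\lambda$, and so on are defined analogously. The *support* of a subspace is the set of coordinates that do not vanish identically on it. A vector is *full* if it has no zero elements. A subspace is *full* if it contains a full vector, and its full vectors are then dense in it. The phrase "by symmetry" refers to replacing $f$ with $-f$, which replaces $K$ with $-K$.

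We equip $\mathcal P_n$ with the complete Riemannian metric $\operatorname{tr}(\Sigma^{-1}\mathrm d\Sigma)^2$, see Bhatia (2007, Chapter 6). Its distance is $\operatorname{dist}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. Congruences and inversion are isometries, and the geodesics are the curves $Ge^{tX}G'$ with $X$ symmetric. We write $M_{[j]}$ for the leading $j\times j$ block of $M$, and set $\lambda_{n+1}=0$.

**Lemma A.1.** *Given (A.2), we have $f(Ge^{t\Lambda}G')=f(\Sigma)+t\omega^2$ for all $t$. Moreover, $b^-\le f\le b^+$ on $\mathcal P_n$, where*
$$b^\pm(GMG')=f(\Sigma)\pm\sum_{j=1}^n(\lambda_j-\lambda_{j+1})\log\det\,(M^{\pm1})_{[j]}.$$
*The two bounds coincide when $M$ commutes with $\Lambda$.*

*Proof.* The Riemannian gradient of $f$ is $K(\Sigma)\Sigma$. It is continuous and has length $\omega$, so $f$ is $\omega$-Lipschitz. By Peano's theorem and completeness, a gradient curve through $\Sigma$ exists for all time. Along it, $f$ increases by $\omega$ times the length traveled, so the curve is minimizing. It is therefore the geodesic $Ge^{t\Lambda}G'$, which proves the first claim. The Lipschitz property now gives
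$$f(GMG')\le f(\Sigma)-t\omega^2+\omega\operatorname{dist}(M,e^{-t\Lambda}).$$

Form blocks according to the distinct eigenvalues in $\Lambda$. Write $M=RM_0R'$, where $M_0$ is block diagonal and $R$ is block lower triangular with identity diagonal blocks. As $t\to\infty$ we have $e^{t\Lambda/2}R^{-1}e^{-t\Lambda/2}\to I$. Hence
$$\operatorname{dist}(M,e^{-t\Lambda})=\|\log M_0+t\Lambda\|_F+o(1)=t\omega+\omega^{-1}\operatorname{tr}(\Lambda\log M_0)+o(1).$$
So $f(GMG')\le f(\Sigma)+\operatorname{tr}(\Lambda\log M_0)=b^+(GMG')$.

The lower bound follows in the same way from $f(GMG')\ge f(\Sigma)+t\omega^2-\omega\operatorname{dist}(M^{-1},e^{-t\Lambda})$. If $M$ commutes with $\Lambda$, both bounds equal $f(\Sigma)+\operatorname{tr}(\Lambda\log M)$. $\square$

We will need the gradient of $b^-$. Suppose that $\tilde K\tilde\Sigma$ is symmetric, and that $L_{>\theta}(\tilde K)=L_{>\theta}(K(\Sigma))$ for all $\theta$. Then
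$$\tilde\Sigma\,\nabla b^-(\tilde\Sigma)=\tilde K.\tag{A.3}$$
To see this, let $U$ consist of the first $j$ columns of $G$, so that $(M^{-1})_{[j]}=U'\tilde\Sigma^{-1}U$ at $\tilde\Sigma=GMG'$. The $j$-th term contributes $\lambda_j-\lambda_{j+1}$ times $U(U'\tilde\Sigma^{-1}U)^{-1}U'\tilde\Sigma^{-1}$. If $j=n$ or $\lambda_j>\lambda_{j+1}$, the latter matrix is $\Pi_{\ge\lambda_j}(\tilde K)$, because $\tilde K$ is self-adjoint for the inner product defined by $\tilde\Sigma^{-1}$.

**Lemma A.2.**

*(i) If $K\in\mathcal K$, $\tilde\Sigma\in\mathcal P_n$, and $K\tilde\Sigma$ is symmetric, then $K(\tilde\Sigma)=K$.*

*(ii) All members of $\mathcal K$ have the same eigenvalues and multiplicities, and*
$$L_{>\theta}(K_1)\cap L_{\le\theta}(K_2)=\{0\}\quad\text{for all }K_1,K_2\in\mathcal K\text{ and all }\theta.\tag{A.4}$$

*(iii) $\mathcal K$ is closed.*

*Proof.* (i) With $K=K(\Sigma)$ as in (A.2), we have $\tilde\Sigma=GMG'$ where $M$ commutes with $\Lambda$. So $f$ touches $b^-$ at $\tilde\Sigma$, and (A.3) applies.

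(ii) Write $K_1$ and $K_2$ as in (A.2), with matrices $G_1,\Lambda_1$ and $G,\Lambda$. Let $H=G^{-1}G_1$ and $M_t=He^{t\Lambda_1}H'$. By the Cauchy–Binet formula,
$$\det(M_t)_{[j]}=\sum_{|A|=j}(\det H_{\{1,\dots,j\},A})^2\exp\Big(t\sum_{i\in A}[\Lambda_1]_{ii}\Big).$$
Lemma A.1 then gives, as $t\to\infty$,
$$t\omega^2+O(1)=f(GM_tG')\le b^+(GM_tG')\le t\operatorname{tr}(\Lambda\Lambda_1)+O(1).$$
Both $\Lambda$ and $\Lambda_1$ have norm $\omega$, so $\Lambda_1=\Lambda$. If $j<n$, $\lambda_j>\lambda_{j+1}$, and $\det H_{[j]}=0$, then $b^+$ would grow at a rate strictly below $\omega^2$. So $\det H_{[j]}\ne0$, which is (A.4).

(iii) By (ii), the spectral projections are fixed polynomials in $K$. Let $\Sigma_K=\sum_\lambda\Pi_\lambda\Pi_\lambda'$. It is positive definite because $\sum_\lambda\Pi_\lambda=I$, and this remains true on the closure of $\mathcal K$. By (i), $K(\Sigma_K)=K$ on $\mathcal K$, and this identity extends to the closure by continuity. $\square$

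**Lemma A.3.** *Let $K\in\mathcal K$.*

*(i) All principal minors of $\Pi_{>\theta}(K)$ lie in $[0,1]$.*

*(ii) If coordinate $i$ vanishes on $L_{<0}(K)$, then $[\Pi_{>0}(K)]_{ii}=0$.*

*(iii) Both $L_{\le0}(K)$ and $L_{\ge0}(K)$ are full.*

*Proof.* (i) We may assume that $\Pi=\Pi_{>\theta}(K)$ has rank $k\geq1$. Write $\Pi=UW'$ with $W'U=I_k$. For $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$,
$$\det\{I+(D-I)\Pi\}=\det(W'DU)=\sum_{|A|=k}p_A\prod_{i\in A}\delta_i,$$
where $p_A$ is the product of the minors of $U$ and $W$ with rows $A$.

By (A.4), applied to $DKD^{-1}$ and $K$, this expression is non-zero for all positive $D$. It equals one at $D=I$, so it is positive and $\sum_A p_A=1$. Letting $\delta_i\to\infty$ for $i\in A$ shows that $p_A\ge0$. Expanding in the variables $\delta_i-1$ gives $\det\Pi_{JJ}=\sum_{A\supset J}p_A\in[0,1]$.

(ii) We have
$$0=K_{ii}=\int_0^\infty[\Pi_{>\theta}]_{ii}\,\mathrm d\theta-\int_0^\infty[\Pi_{\le-\theta}]_{ii}\,\mathrm d\theta .$$
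The second integral vanishes by assumption. The first integrand is non-negative, and it equals $[\Pi_{>0}]_{ii}$ for small $\theta$.

(iii) If coordinate $i$ vanished on $L_{\le0}(K)$, then $[\Pi_{>0}]_{ii}=1$, contrary to (ii). The other claim follows by symmetry. $\square$

### Labeling the Orthants

Call a $j$-dimensional subspace *generic* if each of its non-zero vectors has fewer than $j$ zeros. Equivalently, its projection on any $j$ coordinates is invertible. Call a non-singular matrix $G$ *generic* if the span, $E_j$, of its first $j$ columns is generic for every $j$. Any nested family of generic subspaces occurs among the $E_j$ of some generic $G$, because each new column only has to avoid finitely many proper subspaces.

**Lemma A.4.** *Let $G$ be generic. Then $K(G\Delta G')$ is bounded over all $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ with $\delta_1\ge\dots\ge\delta_n>0$. Along a sequence with $\delta_j/\delta_{j+1}\to\infty$, every limit point belongs to $\mathcal K$ and leaves $E_j$ invariant.*

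*Proof.* Let $\Pi=\Pi_{>\theta}(K(G\Delta G'))$ and $\tilde\Pi=G^{-1}\Pi G$. The matrix $\Delta^{-1/2}\tilde\Pi\Delta^{1/2}$ is symmetric and idempotent, so
$$|\tilde\Pi_{ab}|\le(\delta_a/\delta_b)^{1/2}.\tag{A.5}$$

Suppose that $\|\Pi\|\to\infty$ along a sequence, and let $N\ne0$ be a limit point of $\Pi/\|\Pi\|$. By (A.5), $NE_j\subset E_{j-1}$ for all $j$. By Lemma A.3(i), all principal minors of $N$ vanish. Hence $N$ has no cycle $N_{i_1i_2},N_{i_2i_3},\dots,N_{i_ki_1}$ of non-zero elements, since the principal minor on a shortest cycle is plus or minus the product along it. So $N$ is triangular after a permutation of the coordinates. It therefore leaves invariant a chain of coordinate subspaces $F_1\subset\dots\subset F_n$ with $\dim F_j=j$.

By genericity, $E_{j-1}\cap F_{n-j+1}=\{0\}$. Thus $E_j\cap F_{n-j+1}$ is a line outside $E_{j-1}$, and $N$ maps it to zero. These $n$ lines span $\mathbb R^n$, so $N=0$, a contradiction.

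The matrix $K$ is a fixed linear combination of the projections $\Pi_{>\theta}$, so it is bounded. The last claim follows from (A.5) and Lemma A.2(iii). $\square$

It follows that any nested family of generic subspaces is left invariant by some $K\in\mathcal K$. In particular, every full vector $y$ is an eigenvector of some $K\in\mathcal K$. By (A.4), the eigenvalue does not depend on the choice of $K$. We call it the *label* of $y$ and denote it by $\chi(y)$.

Because $D\mathcal KD^{-1}=\mathcal K$, the label depends only on the signs of $y$. Clearly $\chi(-y)=\chi(y)$. By (A.4), a full vector in any $L_{>\theta}(K)$ has a label above $\theta$, and the same holds for the other three inequalities.

**Lemma A.5.** *Either $\chi$ is constant, or there are a set $S$ with $|S|\ge2$ and a sign vector $\sigma\in\{-1,1\}^S$, such that $\chi$ takes one value when $\operatorname{sign}(y_S)=\pm\sigma$ and a second value otherwise.*

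*Proof.* Let $E$ be a generic plane. If $K_1,K_2\in\mathcal K$ both leave $E$ invariant, then (A.4) gives $\dim\{E\cap L_{>\theta}(K_1)\}\le\dim\{E\cap L_{>\theta}(K_2)\}$ for all $\theta$, and conversely. So $K_1$ and $K_2$ have the same eigenvalues on $E$. Each full $y\in E$ is an eigenvector of such a matrix, so at most two labels occur in $E$.

The lines in $E$ form a circle, and we claim that the labels cannot alternate on it. Suppose that $y_1,\dots,y_4$ are in cyclic order with labels $\beta,\beta',\beta,\beta'$, where $\beta\ne\beta'$. Take a generic $G$ whose first two columns are $y_1$ and $y_3$. It remains generic when these two columns are swapped. For $\nu\ge1$, let
$$\Gamma_\nu=\big\{K\big(G\operatorname{diag}(\nu^{1+\tau},\nu^{2-\tau},1,\dots,1)\,G'\big):0\le\tau\le1\big\}.$$
These sets are compact and connected, and they are uniformly bounded by Lemma A.4. A subsequence converges in the Hausdorff metric, as $\nu\to\infty$, to a connected set $\Gamma$.

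By Lemma A.4, the members of $\Gamma$ belong to $\mathcal K$ and leave $E$ invariant, so they have eigenvalues $\beta$ and $\beta'$ on $E$. One of them has the eigenvector $y_1$ (take $\tau=1$), and one has the eigenvector $y_3$ (take $\tau=0$). The $\beta$-eigenline in $E$ varies continuously over $\Gamma$, so it passes through $y_2$ or $y_4$. This contradicts their labels. Hence the label changes at most twice around the circle.

Now consider a path from a sign vector $s$ to $-s$ that reverses each sign once. It is traced by $y_i(\theta)=s_i\sin(\theta_i-\theta)$, $0\le\theta\le\pi$, for suitable distinct $\theta_i\in(0,\pi)$. These vectors lie in a generic plane. So $\chi$ changes at most twice along any such path.

Let $s^{(i)}$ be $s$ with its $i$-th sign reversed, and let $S(s)=\{i:\chi(s^{(i)})\ne\chi(s)\}$. Suppose first that $|S(s)|\le1$ for all $s$. If $S(s)=\{i\}$, then $S(s^{(j)})=\{i\}$ for every $j$, and hence $S(\cdot)=\{i\}$ everywhere. This gives $\chi(-s)\ne\chi(s)$, which is false. So $\chi$ is constant in this case.

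Otherwise, choose $s$ such that $S=S(s)$ is as large as possible, and set $\sigma=s_S$. For distinct $i,j\in S$, consider the paths that begin with $s^{(i)},s,s^{(j)}$. They have used both changes, and they end at $-s^{(i)}$. So every $t$ with $t_i=s_i$ and $t_j=-s_j$ has the label $\chi(s^{(j)})=\chi(s^{(i)})$. Hence all $t$ with $t_S\ne\pm\sigma$ have one common label, which differs from $\chi(s)$.

Finally, if $t_S=\sigma$ and $\chi(t)=\chi(s)$, then $S(t)\supset S$, and so $S(t)=S$ by maximality. Reversing the signs outside $S$ one at a time shows that $\chi(t)=\chi(s)$ whenever $t_S=\sigma$. $\square$

### Eigenspaces that Are Not Full

We say that $L_{>\theta}(K)$ has *maximal support* if its support is not strictly contained in that of $L_{>\theta}(\tilde K)$ for any $\tilde K\in\mathcal K$.

**Lemma A.6.** *Suppose that $K\in\mathcal K$, that $L=L_{>\theta}(K)$ has maximal support, and that coordinate $i$ vanishes on $L$. Then $K+ue_i'\in\mathcal K$ for every $u\in L$. By symmetry, the same holds with $L=L_{<\theta}(K)$.*

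*Proof.* The matrices $K+ue_i'$ and $K$ agree on $L$, so the result can be applied repeatedly. We may therefore assume that $Ku=\mu u$ with $\mu>\theta$. Let
$$X=ue_i'\sum_{\lambda\le\theta}(\lambda-\mu)^{-1}\Pi_\lambda(K).$$
Then $X^2=XKX=0$ and $XK-KX=ue_i'$. Let $K=K(\Sigma)$, and for $0\le\tau\le1$ define
$$K_\tau=e^{\tau X}Ke^{-\tau X}=K+\tau ue_i',\qquad\Sigma_\tau=e^{\tau X}\Sigma e^{\tau X'},\qquad\tilde K_\tau=K(\Sigma_\tau).$$
We must show that $\varepsilon_\tau=\|\tilde K_\tau-K_\tau\|$ is zero. Below, $c$ denotes constants that do not depend on $\tau$.

The matrix $K_\tau\Sigma_\tau$ is symmetric. The map $e^{\tau X}$ fixes $L$ pointwise and preserves every subspace containing $L$, so $L_{>\theta'}(K_\tau)=L_{>\theta'}(K)$ for all $\theta'$. Let $b^-$ be the lower bound of Lemma A.1 at $\Sigma$, and let $\varphi(\tau)=f(\Sigma_\tau)-b^-(\Sigma_\tau)$. Then $\varphi\ge0$ and $\varphi(0)=0$. By (A.1) and (A.3),
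$$\varphi'(\tau)=2\operatorname{tr}\{X(\tilde K_\tau-K_\tau)\}.$$

We first show that $|\varphi'|\le c\varepsilon_\tau^2$. It suffices to consider small $\varepsilon_\tau$. Write $\sum_\lambda\Pi_\lambda(\tilde K_\tau)\Pi_\lambda(K_\tau)=I+Y$. Then $\|Y\|\le c\varepsilon_\tau$ and $\tilde K_\tau(I+Y)=(I+Y)K_\tau$, so
$$\tilde K_\tau-K_\tau=YK_\tau-K_\tau Y+O(\varepsilon_\tau^2).$$
Since $XK_\tau-K_\tau X=ue_i'$, we obtain $\varphi'=-2e_i'Yu+O(\varepsilon_\tau^2)$.

Now $(I+Y)L\subset L_{>\theta}(\tilde K_\tau)$, and for small $\varepsilon_\tau$ the support of $(I+Y)L$ contains that of $L$. By maximality, coordinate $i$ vanishes on $L_{>\theta}(\tilde K_\tau)$. Hence $e_i'Yu=e_i'(I+Y)u=0$, and the bound follows.

Next we show that $\varepsilon_\tau^2\le c\varphi$. Let $b_\tau^+$ be the upper bound of Lemma A.1 at $\Sigma_\tau$, and let $h=b_\tau^+-b^-$. Then
$$h\ge0,\qquad h(\Sigma_\tau)=\varphi(\tau),\qquad\Sigma_\tau\nabla h(\Sigma_\tau)=\tilde K_\tau-K_\tau .$$
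The first two derivatives of $h$ are bounded uniformly in $\tau$ on a compact neighborhood of the curve, because the matrix $G$ that defines $b^+_\tau$ satisfies $GG'=\Sigma_\tau$. Taylor's formula, with a step equal to a small fixed multiple of $-\nabla h$, gives $\|\nabla h(\Sigma_\tau)\|^2\le c\,h(\Sigma_\tau)$.

Thus $|\varphi'|\le c\varphi$. Gronwall's inequality gives $\varphi\equiv0$, and so $\varepsilon_\tau\equiv0$. $\square$

### Proofs of the Main Results

**Proof of Lemma 1.** We treat the two cases in Lemma A.5 separately.

*Case I: $\chi$ is constant.* By Lemma A.3(iii), $\chi\equiv0$. So none of the subspaces $L_{>0}(K)$ and $L_{<0}(K)$, $K\in\mathcal K$, is full. Choose one whose support, $J$, has the largest cardinality, and choose $i\notin J$. By symmetry we may assume that it has the form $L_{>0}(K)$. Let $\mathcal O$ be the set of $K\in\mathcal K$ for which $L_{>0}(K)$ has support $J$. Supports cannot shrink under small perturbations, so $\mathcal O$ is open in $\mathcal K$.

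Let $K\in\mathcal O$, and suppose that $Ky=\lambda y$ with $\lambda<0$ and $y_i\ne0$. Choose $u\in L_{>0}(K)$ such that $y+u$ has no zeros on $J$, and set $\tilde u=(\lambda I-K)u/y_i$. By Lemma A.6, $K+\tilde ue_i'\in\mathcal K$. This matrix has the eigenvector $y+u$ with eigenvalue $\lambda$, and the support of $y+u$ contains $J\cup\{i\}$. This contradicts the choice of $J$. So coordinate $i$ vanishes on both $L_{>0}(K)$ and $L_{<0}(K)$, which means that $e_i'K=0$ on $\mathcal O$.

Take $K\in\mathcal O$, conjugate it by a diagonal matrix, and let the $i$-th diagonal element tend to infinity. The limit, $K_0$, is $K$ with its $i$-th column set to zero. It belongs to $\mathcal K$ and agrees with $K$ on $L_{>0}(K)$, so $K_0\in\mathcal O$. The matrix $\Sigma_0=\Sigma_{K_0}$ from the proof of Lemma A.2 satisfies $K(\Sigma_0)=K_0$ and $\Sigma_0e_i=e_i$.

For all $\Sigma$ near $\Sigma_0$ we have $K(\Sigma)\in\mathcal O$, and hence $K(\Sigma)\Sigma e_i=\Sigma K(\Sigma)'e_i=0$. The vectors $\Sigma e_i$ fill a neighborhood of $e_i$. By rescaling, every $y$ with $y_i\ne0$ is a null vector of some member of $\mathcal K$. By (A.4), no such $y$ can be an eigenvector with a non-zero eigenvalue of any member. So $e_i'K=0$ for all $K\in\mathcal K$, and we take $S=\{i\}$.

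*Case II: there are two labels, $\alpha<\beta$.* By Lemma A.3(iii), $\alpha\le0\le\beta$. Take $S$ and $\sigma$ from Lemma A.5, and let $Q\subset\mathbb R^S$ be the open set of vectors with signs $\pm\sigma$. Let $A$ and $B$ be the projections of $L_{>\alpha}(K)$ and $L_{<\beta}(K)$ on the coordinates in $S$. Call $K$ *regular* if both $L_{>\alpha}(K)$ and $L_{<\beta}(K)$ are full.

*Step 1: if $K$ is regular, then $\mathbb R^S=A\oplus B$, and one of $A$ and $B$ is a line spanned by a vector in $Q$.* The full vectors in $L_{>\alpha}(K)$ have label $\beta$, and those in $L_{<\beta}(K)$ have label $\alpha$. By density, one of $A$ and $B$ meets $Q$ and lies in its closure, and the other does not meet $Q$. A subspace of dimension two or more contains an $x\ne0$ with $\sigma'x=0$, and such an $x$ is outside the closure of $Q$. So the first subspace is a line. The claim follows because $A+B=\mathbb R^S$.

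*Step 2: if $K$ is regular and $L_{<\alpha}(K)$ has maximal support, then $L_{<\alpha}(K)$ vanishes on $S$.* No label is below $\alpha$, so some coordinate $i$ vanishes on $L_{<\alpha}(K)$. Suppose that $Ku=\mu u$ with $\mu<\alpha$ and $u_S\ne0$. By Lemma A.6, $K+\tau ue_i'\in\mathcal K$ for all $\tau$.

Define a linear function $\psi$ on $L_{>\alpha}(K)$ by setting $\psi(y)=y_i/(\lambda-\mu)$ when $Ky=\lambda y$. Then $y+\tau\psi(y)u\in L_{>\alpha}(K+\tau ue_i')$. Since $L_{>\alpha}(K)$ is full, it contains a full $y$ with $\psi(y)\ne0$. It follows that $y+\tau u$ has label $\beta$ for all but finitely many $\tau$.

On the other hand, $y_S\in A$ and $u_S\in B$ are linearly independent, and one of them is in $Q$. The vectors $y_S+\tau u_S$ span all but one of the lines in the plane of $y_S$ and $u_S$. So they are in $Q$ for an interval of $\tau$, and outside $Q$ for another interval. Thus $y+\tau u$ takes both labels, a contradiction.

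*Step 3: $\alpha<0<\beta$.* By symmetry it suffices to exclude $\alpha=0$. In that case, the subspaces $L_{<0}(K)$ are not full, and they are non-trivial because $\operatorname{tr}K=0$. Let $u$ be a vector in their union with the fewest zeros, say $j-1$, so that $2\le j\le n$.

Choose a full $y$ with label $\beta$ such that the ratios $u_k/y_k$ are distinct on the support of $u$. Then $u$ and $y$ are linearly independent on every set of $j$ coordinates, so they lie in a generic subspace $E$ of dimension $j$. By Lemma A.4, some $K\in\mathcal K$ satisfies $Ky=\beta y$ and $KE\subset E$.

By (A.4), $u\notin L_{\ge0}(K)$, so $L_{<0}(K)$ contains a non-zero vector of $E$. This vector has at most $j-1$ zeros, and therefore $L_{<0}(K)$ has maximal support. Moreover, $K$ is regular, because $y\in L_{>0}(K)$ and $L_{\le0}(K)$ is full. By Step 2 and Lemma A.3(ii), $[\Pi_{>0}(K)]_{SS}$ has zero diagonal. But by Step 1, this matrix is the projection on $A$ along $B$, and its trace is $\dim A>0$. This is a contradiction.

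*Step 4: conclusion.* By Step 3 and Lemma A.3(iii), every $K\in\mathcal K$ is regular. Every support is contained in a maximal one, so Step 2 shows that $L_{<\alpha}(K)$ vanishes on $S$ for all $K$. By symmetry, so does $L_{>\beta}(K)$. Eigenvectors with eigenvalues strictly between $\alpha$ and $\beta$ project into $A\cap B=\{0\}$.

Consequently $K_{S,S^c}=0$, and $K_{SS}$ acts as multiplication by $\beta$ on $A$ and by $\alpha$ on $B$. With $m=|S|$, we can write
$$K_{SS}=c_1I+c_2wv',\qquad\operatorname{sign}(w)=\sigma,\qquad v'w=m,$$
where $c_1$ and $c_2\ne0$ do not depend on $K$. The zero diagonal implies that $w_kv_k=1$ for all $k$ and that $c_1=-c_2$.

If $K=K(\Sigma)$, then $(K\Sigma)_{SS}=K_{SS}\Sigma_{SS}$ is symmetric. So $\Sigma_{SS}v=\eta w$, with $\eta=v'\Sigma_{SS}v/m>0$. Replacing $(v,w)$ with $(v/\sqrt\eta,\sqrt\eta\,w)$ and using (3), we obtain $K_{SS}=c_2a_mK_\sigma(\Sigma_{SS})$. $\square$

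**Proof of Theorem 1.** We use induction on $n$, the case $n=1$ being trivial. Consider a function of the form
$$f(\Sigma)=cZ_\sigma(\Sigma_{SS})+h(\Sigma_{S^c|S}),\tag{A.6}$$
where $h$ is scale invariant and continuously differentiable. We set $c=0$ when $|S|=1$, and $h$ is a constant when $S^c$ is empty.

Order the variables with $S$ first. The function $f$ is invariant under congruence by $\left(\begin{smallmatrix}I&0\\B&I\end{smallmatrix}\right)$, so $\operatorname{tr}K^2$ can be computed at a block diagonal $\Sigma$. There $K$ is block diagonal as well. Hence the asymptotic variance of $f$ at $\Sigma$ equals $c^2$ plus that of $h$ at $\Sigma_{S^c|S}$. This proves that (4) is variance stabilizing, with the stated variance.

Conversely, let $f$ be variance stabilizing. Take $S$, $c$, and $\sigma$ from Lemma 1, and let $g=f-cZ_\sigma(\Sigma_{SS})$. The rows of $\Sigma\nabla g$ that are indexed by $S$ vanish. By (A.1), $g$ is invariant under congruence by $e^X$ whenever the columns of $X$ outside $S$ are zero. These matrices generate all $\left(\begin{smallmatrix}A&0\\B&I\end{smallmatrix}\right)$ with $\det A>0$. Therefore $g(\Sigma)=g(I\oplus\Sigma_{S^c|S})$, and $f$ has the form (A.6). By the previous paragraph, $h$ is variance stabilizing. The induction hypothesis, applied to $h$, gives (4). $\square$

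**Proof of Corollary 1.** For $f$ in (4), we have $f(I)=c_0$, and (3) shows that
$$K(I)\text{ is block diagonal, with blocks }c_k(s_ks_k'-I)/a_{|S_k|}\tag{A.7}$$
and zeros for the singletons. The assumption implies that $c_0=0$, that $\{i,j\}$ is the only block with $c_k\ne0$, and that its term is $z(\rho_{ij\cdot J})$, where $J$ is the union of the preceding blocks. $\square$

**Proof of Theorem 2.** The case $n=2$ is immediate from Theorem 1. Let $n\ge3$, and suppose that $\Phi$ has the three properties. By invariance of domain, $\Phi$ is a homeomorphism. So $\Phi$ cannot be bounded along a sequence that approaches a singular matrix.

*Step 1: the candidates.* Let $R=\{3,\dots,n\}$. The function $\Phi_{12}$ has the form (4), and it is invariant under permutations within $\{1,2\}$ and within $R$. So its matrix $K(I)$ has one common value, $b$, in all positions $(1,k)$ and $(2,k)$ with $k\in R$. It also has one common value in the off-diagonal positions within $R$.

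If $b\ne0$, then (A.7) shows that there is a single block, with sign vector $\pm\iota$ or $\pm s^{12}$. The first choice makes all elements of $\Phi$ equal, which is impossible.

If $b=0$, the blocks with $c_k\ne0$ are among $\{1,2\}$ and $R$, and their sign vectors can be taken to be $\iota$. When only one such block occurs, the function determines the conditioning set $J$. Indeed, making an outside variable $k$ equally correlated with all variables in the block, with all other correlations zero, changes the value if and only if $k\in J$. By invariance, $J$ is then empty or consists of all the other variables.

Write $R_{ij}$ for the complement of $\{i,j\}$. Up to a common additive constant, $\Phi$ has one of the forms
$$\begin{aligned}
\text{(a)}\quad&\Phi_{ij}=cZ_{s^{ij}}(C),\\
\text{(b)}\quad&\Phi_{ij}=a\,z(\rho_{ij\cdot R_{ij}})+cZ_\iota(C_{R_{ij}R_{ij}}),\\
\text{(c)}\quad&\Phi_{ij}=a\,z(C_{ij})+cZ_\iota(C_{R_{ij}|\{i,j\}}),
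\end{aligned}$$
where $c=0$ in (b) and (c) if $n=3$. The map from $C$ to the correlation matrix of $C^{-1}$ is a bijection of $\mathcal C_n$ that commutes with permutations. By Proposition 1, it interchanges (b) and (c), with the signs of $a$ and $c$ reversed.

*Step 2: (b) and (c) are impossible.* If $ac=0$, we may assume that $\Phi_{ij}$ is $a\,z(C_{ij})$ or $cZ_\iota(C_{R_{ij}R_{ij}})$. Both are bounded along equicorrelation matrices as $\rho\downarrow-1/(n-1)$, a contradiction.

Now let $ac\ne0$, so that $n\ge4$, and consider (b). Let $C_\epsilon$ have the correlations
$$C_{12}=\rho,\qquad C_{1k}=-C_{2k}=\epsilon x_k\quad(k\ge3),$$
and let all its other correlations be zero. Then $\rho_{13\cdot R_{13}}=\epsilon x_3e^{z(\rho)}+O(\epsilon^2)$, and $\rho_{23\cdot R_{23}}$ has the opposite first-order term. Together with (3), this gives
$$\Phi_{13}(C_\epsilon)-\Phi_{23}(C_\epsilon)=2\epsilon\Big(ax_3e^{z(\rho)}-\frac{2c}{a_{n-2}}\sum_{k\ge4}x_k\Big)+O(\epsilon^2).$$

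If $ac>0$, take $x=\iota$ and let $\mathcal G$ be the group of permutations of $R$. If $ac<0$, take $x=e_3-e_4$ and let $\mathcal G$ be generated by $(12)(34)$. In both cases $C_\epsilon$ is $\mathcal G$-invariant, and the term in parentheses takes both signs as $\rho$ varies.

So $\Phi_{13}-\Phi_{23}$ takes both signs on the convex set of $\mathcal G$-invariant matrices with $C_{13}>C_{23}$, and it vanishes at some $C$ in this set. By $\mathcal G$-invariance, $\Phi_{1k}(C)=\Phi_{2k}(C)$ for all $k\ge3$. Swapping the first two variables then changes $C$ but not $\Phi(C)$, which contradicts injectivity.

*Step 3: (a) is impossible for $n\ge4$.* Let $y$ and $x$ be the unit vectors proportional to $\iota$ and $(n-1,-1,\dots,-1)'$. Let $\Sigma_t=\exp\{t(yy'-xx')\}$. Then $\det\Sigma_t=1$, and the correlation matrix of $\Sigma_t$ tends to $\iota\iota'$ as $t\to\infty$.

Each $s=s^{ij}$ has at least two elements of each sign. So its open orthant contains a vector orthogonal to $y$ and a vector orthogonal to $x$. Inserting these in (2) shows that $Z_s(\Sigma_t)$ and $Z_s(\Sigma_t^{-1})=-Z_s(\Sigma_t)$ are bounded above for $t\ge0$. Thus $\Phi$ is bounded along this curve, a contradiction.

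*Step 4: (5) is a diffeomorphism for $n=3$.* The map (5) is order invariant, and it is variance stabilizing by Proposition 1. Let $v_1,v_2,v_3$ be the scaling vectors of $\Sigma$ for the three sign vectors. For any two of them, let $r_i=v_{ai}/v_{bi}$. Then
$$v_a'\Sigma v_b=r_1+r_2+r_3=1/r_1+1/r_2+1/r_3.\tag{A.8}$$
This quantity is non-zero, since otherwise $\sum r_i^2=(\sum r_i)^2-2r_1r_2r_3\sum1/r_i=0$. It is at most $3$ in absolute value, by the Cauchy–Schwarz inequality.

The three gradients are proportional to $v_av_a'-\Sigma^{-1}$. Suppose that $\sum_at_av_av_a'=(\sum_at_a)\Sigma^{-1}$. If $\sum t_a\ne0$, then $W=(v_1,v_2,v_3)$ is invertible and $W'\Sigma W$ is diagonal, which we have just excluded. If $\sum t_a=0$, then $t=0$, because no two of the $v_a$ are proportional and the three matrices $v_av_a'$ are therefore linearly independent. By scale invariance, the differentials are also independent on $\mathcal C_3$. So $\Phi$ is a local diffeomorphism.

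It remains to show that $\Phi$ is proper. Take a sequence along which $\Phi$ is bounded, and rescale each matrix so that $v_1$ is a sign vector. By Definition 2, $\det\Sigma$ and $|v_{a1}v_{a2}v_{a3}|$ are bounded away from zero and infinity. By (A.8) with $b=1$, the $r_i$ are the roots of a monic cubic with bounded coefficients. So they are bounded, and they are bounded away from zero because their product is. Along a subsequence, $v_a$ and $w_a=\Sigma v_a$ therefore converge to vectors in the corresponding open orthant.

Suppose that $\|\Sigma\|\to\infty$. Then also $\|\Sigma^{-1}\|\to\infty$. Let $A$ and $B$ be limit points of $\Sigma/\|\Sigma\|$ and $\Sigma^{-1}/\|\Sigma^{-1}\|$ along a common subsequence. They are non-zero and symmetric, and in the limit $AB=0$, $Av_a=0$, and $Bw_a=0$.

So a non-zero vector in the range of $A$ or of $B$ is orthogonal to a vector in each of the three open orthants. It cannot lie in the closure of any of these orthants or their negatives. Hence its elements are all positive or all negative. Two such vectors cannot be orthogonal, which contradicts $AB=0$.

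Thus $\Sigma$ is bounded and its determinant is bounded away from zero, so $\Phi$ is proper. A proper local diffeomorphism from the connected set $\mathcal C_3$ to $\mathbb R^3$ is a covering map, and hence a diffeomorphism. Uniqueness follows from Steps 1 and 2. $\square$

**Proof of Corollary 2.** Suppose that $\Psi$ is such a map. The functions $a'\{\Psi(C)-\Psi(I)\}$, $a\in\mathbb R^q$, form a $q$-dimensional space of variance-stabilizing functions. By Theorem 1, this space is covered by finitely many linear spaces, one for each partition and choice of signs. Each of them has dimension at most $\lfloor n/2\rfloor$. A real vector space is not a finite union of proper subspaces, so $q\le\lfloor n/2\rfloor$.

Conversely, take a partition with $q$ blocks of size two. The variance formula in Theorem 1 shows that the $q$ terms in (4) have asymptotic covariance matrix $I_q$. $\square$

**Proof of Proposition 2.** Use (A.2) at $\Sigma=C$. By Lemma A.2(ii), $\Lambda$ does not depend on $C$. We have $\sum_tX_tX_t'=GMG'$, where $M$ is standard Wishart with $T$ degrees of freedom. After summation by parts, Lemma A.1 reads
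$$\sum_i\lambda_i\log M_{\{i\}|\{i+1,\dots,n\}}\le f(\hat C)-f(C)\le\sum_i\lambda_i\log M_{\{i\}|\{1,\dots,i-1\}}.$$
Bartlett's decomposition gives the stated distributions. Since $\sum\lambda_i=0$ and $2\sum\lambda_i^2=1$, both $\sqrt TB^-$ and $\sqrt TB^+$ converge in distribution to $N(0,1)$. Their distributions do not depend on $C$, so the convergence is uniform. $\square$

**Proof of Proposition 3.** By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $\mathcal P_n$ to a scale-invariant function $f$. This function is $\omega$-Lipschitz, with $\omega^2=1/2$.

Fix $\Sigma$. Along a further subsequence, gradient curves of $f_\nu$ through $\Sigma$ converge to a curve that is defined for all time. Its speed is at most $\omega$, and $f$ increases along it at the rate $\omega^2$. So it is a geodesic $Ge^{t\Lambda}G'$ with $\|\Lambda\|_F=\omega$.

These are the only facts needed for the bounds in Lemma A.1. Hence $f$ lies between two smooth functions that touch at $\Sigma$. So $f$ is differentiable there, and $K(\Sigma)=G\Lambda G^{-1}$ by (A.3). A limit of such geodesics is again such a geodesic, so $K$ is continuous. Thus $f$ is variance stabilizing, and Theorem 1 applies. $\square$
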